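# The Accuracy of Posterior Quantiles Under Dirichlet Process Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

Dirichlet process mixing over the mean and variance of a normal kernel yields a posterior for every population quantile. We ask whether this posterior is as accurate as the sample quantile. Under the usual normal-inverse gamma base distribution it is not. If the population has a moment of positive order and a density that is bounded away from zero and $\beta$-Hölder near the quantile, the posterior contracts at rate $n^{-(\beta+1)/(2\beta+3)}$, up to logarithms. The exponent is sharp for every finite $\beta\ge0$. For a Baire-generic density, even an infinitely differentiable one, equal tail credible intervals have coverage tending to zero along a subsequence. We also give a bound that needs no sampling model. For all data of polynomially bounded magnitude, the posterior distribution function lies, on bounded intervals, within a horizontal and vertical distance $n^{-1/3}$ of the empirical one, up to logarithms. A simple change of base distribution replaces these exponents by $1/2$.

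**Key Words:** Credible intervals; Gamma process; Location-scale mixtures; Median; Posterior contraction.

## 1. INTRODUCTION

Mixture models are usually chosen for their ability to describe a density. Once fitted, however, they are used for every feature of the population. Gelfand and Kottas (2002) made this practical for Dirichlet process mixtures by showing how to sample the posterior of nonlinear functionals, notably quantiles. In their analysis of several populations, posterior intervals for medians are tabulated beside intervals from the sign test, and the two look alike. Sign test intervals have guaranteed coverage and length of order $n^{-1/2}$. Does the resemblance persist as the samples grow?

Without mixing it does, since quantiles of a Dirichlet process satisfy a Bernstein–von Mises theorem (Hjort and Petrone 2007). When the median is instead introduced as a location parameter, its posterior can be inconsistent (Doss 1985). For other density priors, Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) showed that adaptive smoothing can bias linear functionals.

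Less is known for location-scale mixtures. Under global smoothness and tail conditions, Canale and De Blasi (2017) obtained the Hellinger rate $n^{-\beta/(2\beta+1+\kappa)}$, up to logarithms. Here $\kappa$ measures the prior penalty on small scales, and $\kappa=2$ for an inverse gamma variance. This bounds the quantile error too, and it is the best such bound we know for these priors. The result on quantiles in Scricciolo (2016) assumes a prior carried by a fixed local Hölder ball, which excludes the present model. Chae, De Blasi, and Walker (2021) noted how little is known about rates in the Kolmogorov and Lévy–Prokhorov metrics. Their Wasserstein rates are tied to the prior concentration rate of the whole density.

We determine the sharp exponent for quantiles. Up to logarithms the rate is
$$\rho_n=n^{-(\beta+1)/(2\beta+1+\kappa)},\tag{1.1}$$
and smoothness and positivity are needed only near the quantile. For the conjugate prior this is $n^{-1/3}$ at a bounded density and $n^{-2/5}$ at a continuously differentiable one, where the Hellinger bound gives $n^{-1/5}$. The main tool is an inequality, valid for arbitrary data, which limits the likelihood that can be gained by exchanging part of a posterior draw for new components.

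Section 2 specifies the model. Section 3 presents the exchange inequality and the bound for arbitrary data. Section 4 gives the upper and lower rates, and Section 5 turns to the comparison of medians. Proofs of the lemmas and theorems are in the Appendix.

## 2. DIRICHLET PROCESS MIXING

### 2.1 The Model

Let $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$, and let $k_\theta$ be the $N(\mu,\sigma^2)$ density. Write $\varphi_s=k_{(0,s)}$, and let $\Phi$ be the standard normal distribution function. The model is
$$f(y;G)=\int k_\theta(y)\,G(d\theta),\qquad G\sim \mathrm{DP}(\nu G_0),\tag{2.1}$$
with $\nu>0$ fixed. The corresponding distribution function is $F(\cdot;G)$, and its $p$th quantile is $\eta_p$, for a fixed $p\in(0,1)$. The data $D=(y_1,\dots,y_n)$ have empirical distribution function $\hat F_n$. We study the exact posterior $\Pi(\cdot\mid D)$, so truncation and simulation error play no role. Throughout, $L=\log n$.

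### 2.2 The Class of Base Distributions

We assume throughout that two conditions hold for some $\kappa\ge1$. First, $G_0$ has a density $g_0$, and for every $K$ there is a $C$ such that
$$g_0(\mu,\sigma)\ge\exp\left[-C\left\{1+\sigma^{-\kappa}+|\log\sigma|+(|\mu|-K)_+^2/\sigma^2\right\}\right].\tag{2.2}$$
Second, for some $c_0>0$,
$$\int\exp(c_0\sigma^{-\kappa})\,dG_0<\infty.\tag{2.3}$$

Gelfand and Kottas take $\sigma^2$ inverse gamma and $\mu\mid\sigma\sim N(m_0,\tau\sigma^2)$. This gives $\kappa=2$ for all hyperparameter values. Taking $\sigma$ itself inverse gamma and $\mu\mid\sigma\sim N(m_0,\tau(1+\sigma^2))$ gives $\kappa=1$.

## 3. THE POSTERIOR AND THE EMPIRICAL DISTRIBUTION

### 3.1 The Approach

Let $T\sim\mathrm{Gamma}(\nu,1)$ be independent of $G$, and put $\Gamma=TG$. The weights and locations of the atoms of $\Gamma$ form a Poisson process with intensity $w^{-1}e^{-w}dw\,\nu G_0(d\theta)$. We write $E$ for prior expectation and $\Gamma_A$ for the restriction of $\Gamma$ to $A$. For a measure $M$ of finite mass $|M|$, and an integrable function $q\ge0$, define
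$$\lambda_M=\int k_\theta\,dM,\qquad \mathcal L(M)=\prod_i\lambda_M(y_i),\qquad \ell(q)=\sum_i\log q(y_i)-\int q.$$
Abbreviate $\lambda_\Gamma$ to $\lambda$ and $\lambda_{\Gamma_A}$ to $\lambda_A$.

Reweight the law of $\Gamma$ by $\mathcal L(\Gamma)/Z$, where $Z=E\mathcal L(\Gamma)$. Then $G$ has its usual posterior, and $T$ is independently $\mathrm{Gamma}(\nu+n,1)$. We call this law the posterior of $\Gamma$. Such gamma process calculations go back to Lo and Weng (1989).

Fix $K,d\ge1$, put $R=n^d$, and suppose the data lie in $[-R,R]$. Call $M=\sum_{j=1}^Nw_j\delta_{\theta_j}$ *admissible* if $0\le w_j\le n^2$ and $n^{-3}\le\sigma_j\le n^{d+1}$. Repeated atoms are allowed. Each atom is assigned the cost
$$c(\theta)=C_1\{L+\sigma^{-\kappa}+(|\mu|-K)_+^2/\sigma^2\},$$
where $C_1$ is a sufficiently large constant. The *price* of $q$ is
$$\pi(q)=\inf\Big\{|M|+\sum_jc(\theta_j):\ M\text{ admissible},\ \lambda_M\ge q\text{ on }[-R,R]\Big\}-\int q.$$
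Prices are subadditive.

**Lemma 1 (exchange inequality).** *Fix a Borel set $A\subset\Theta$. Let $W(\Gamma)\ge0$ depend only on $\Gamma_A$, and put $b_W=\log Ee^{W(n\Gamma)}$. With posterior probability $1-O(n^{-5})$, uniformly over data in $[-R,R]$,*
$$\ell(\lambda_{A^c}+q)-\ell(\lambda)+W(\Gamma)\le\pi(q)+b_W+CL$$
*simultaneously for all $q\ge0$ with $\int q\le n^2$ and $\pi(q)\le n^{3\kappa}$.*

Since the bound is simultaneous, $q$ may depend on the posterior draw. With $W=0$, it says that replacing the atoms in $A$ gains little more than the price of the replacement. This is a posterior analogue of the optimality conditions for the nonparametric maximum likelihood estimator (Lindsay 1983).

### 3.2 A Bound for Arbitrary Data

Applying Lemma 1 to replacements that change the mass on one side of a point gives our first result.

**Theorem 1.** *Fix $K,d\ge1$. There is a constant $C$ such that the following holds for all large $n$, all data with $\max|y_i|\le n^d$, and each $h\in[n^{-1/2},1]$. With posterior probability at least $1-1/n$,*
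$$\hat F_n(x-h)-\epsilon\le F(x;G)\le\hat F_n(x+h)+\epsilon\quad\text{for all }|x|\le K,$$
*where $\epsilon=L^C(n^{-1/2}+h^{-\kappa}/n)$.*

The data may be dependent, tied, or chosen adversarially. Taking $h=n^{-1/(1+\kappa)}$ balances the two errors. Thus, under the conjugate prior and for quantiles in a bounded range, $\eta_p$ is trapped, to within $n^{-1/3}$, between the sample quantiles of levels $p\pm L^Cn^{-1/3}$.

## 4. QUANTILES IN THE ONE SAMPLE PROBLEM

Now let the data be an independent sample from $F_0$. A heuristic explains (1.1). A feature of the density with width $h$ and height $h^\beta$ moves a nearby quantile by $h^{\beta+1}$. Fitting it gains about $nh^{2\beta+1}$ in log-likelihood and costs $h^{-\kappa}$ in log prior probability. Equating gain and cost gives $h^{\beta+1}=\rho_n$.

We write $C^\beta$ for the usual Hölder space. For integer $\beta$ its norm bounds the derivatives up to order $\beta$, and $C^0$ means bounded.

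**Theorem 2.** *Let $0\le\beta<\infty$. Suppose that $F_0$ has a finite absolute moment of some positive order and that $F_0(\xi)=p$. Suppose that, near $\xi$, $F_0$ has a $C^\beta$ density bounded away from zero. Then, for some $C$,*
$$\Pi\left(|\eta_p-\xi|>L^C\rho_n\mid D\right)\to0\quad\text{in probability}.$$

For $\kappa=1$ this is the rate of the sample quantile, up to logarithms. For $\kappa>1$ the loss is real.

To state this, let $\mathcal F_\beta$ be the closure of the finite normal mixtures in the norm $\|f\|_{C^\beta}+\int(1+|y|)|f(y)|\,dy$. Define $\mathcal F_\infty$ using all these norms together. These are complete metric spaces of densities. They contain every Schwartz density, as one sees by convolving with a narrow normal and taking Riemann sums. Put
$$\varepsilon_n=L^{-\beta-4}\rho_n\quad(\beta<\infty),\qquad \varepsilon_n=Ln^{-1/2}\quad(\beta=\infty).$$

**Theorem 3.** *Let $\kappa>1$.*

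*(a) Let $0\le\beta<\infty$, and let $f_1$ be any finite normal mixture. There are positive densities $f^{(n)}\to f_1$ in $\mathcal F_\beta$, with $p$th quantiles $\xi^{(n)}$, such that $\Pi(\eta_p>\xi^{(n)}+\varepsilon_n\mid D)\to1$ in probability when the $n$ observations come from $f^{(n)}$.*

*(b) Let $0\le\beta\le\infty$. Every $f_0$ in a dense $G_\delta$ subset of $\mathcal F_\beta$ is positive and has the following property. If $\xi$ is its $p$th quantile, then along a nonrandom subsequence of sample sizes, $\Pi(\eta_p>\xi+\varepsilon_n\mid D)\to1$ in probability.*

The densities in (b) satisfy the assumptions of Theorem 2, so the exponent in (1.1) is sharp. The case $\beta=0$ shows that the balanced exponent $1/(1+\kappa)$ in Theorem 1 is sharp as well.

**Corollary 1.** *For $f_0$ as in Theorem 3(b), the equal tail credible interval for the $p$th quantile, at any fixed level, has coverage tending to zero along a subsequence.*

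## 5. COMPARISON OF MEDIANS

Gelfand and Kottas give separate populations independent priors and summarize the posterior of each difference of medians. The bias in Theorem 3 then produces false differences.

**Corollary 2.** *Let $\kappa>1$, $p=1/2$, and $\beta<\infty$. Take independent samples of size $n$ from a density $f_0$ as in Theorem 3(b) and from a normal density with the same median. Use independent priors of the form (2.1). Along a subsequence, the equal tail credible interval for the difference of medians, at any fixed level, excludes zero with probability tending to one.*

To see this, apply Theorem 2 with smoothness $\beta+1$ to the normal population. The exponent in (1.1) increases strictly with $\beta$, so that population's posterior error is $o(\varepsilon_n)$. The other population's error exceeds $\varepsilon_n$.

These results are asymptotic and do not assess the small samples analyzed by Gelfand and Kottas. For large samples they favor the base distribution with $\kappa=1$ in Section 2.2, which removes the polynomial loss. We have not optimized the logarithms, and we make no claim of nominal coverage for that prior.

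## APPENDIX: PROOFS

Throughout, $n$ is large. Constants $C$ do not depend on the data. The symbol $\Lambda$ denotes a factor $L^C$ that may change between occurrences.

A number is *negligible* if it is uniformly $O(n^{-a})$ for every $a$. A function is negligible if its supremum and $L^1$ norms are. *With high probability* means with posterior probability $1-O(n^{-4})$, uniformly over data in $[-R,R]$. Whenever we apply Lemma 1, we have $\int q=O(n)$ and $\pi(q)\le\Lambda n^{2\kappa}$, so its side conditions hold.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $P(\|\hat F_n-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart 1990), and four elementary facts.

*Scaling.* The variable $\Gamma(A)$ is gamma distributed, independently of $\Gamma_A/\Gamma(A)$ and $\Gamma_{A^c}$. A change of variable gives, for $a>0$ and any functional $X\ge0$,
$$E\left[X(a\Gamma_A+\Gamma_{A^c})e^{(1-a)\Gamma(A)}\right]=a^{-\nu G_0(A)}EX(\Gamma).\tag{A.1}$$

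*Domination.* For $0<\epsilon\le1$, let $V_\epsilon(\theta)$ be the set of $\theta'$ with $|\mu'-\mu|\le\epsilon\sigma$ and $1+\epsilon\le\sigma'/\sigma\le1+2\epsilon$. For such $\theta'$,
$$\sup_y\frac{k_\theta(y)}{k_{\theta'}(y)}=\frac{\sigma'}{\sigma}\exp\frac{(\mu'-\mu)^2}{2(\sigma'^2-\sigma^2)}\le1+3\epsilon.\tag{A.2}$$

*Perturbation.* Adding a unit atom at $(0,R)$ shows that
$$q\le q'+\tfrac1{5R}\text{ on }[-R,R],\quad \int q'\le\int q+1\quad\Longrightarrow\quad\pi(q)\le\pi(q')+CL.\tag{A.3}$$
In particular, a negligible change alters a price by at most $CL$.

*Separation.* Let $s\ge n^{-3}$, and let $|M|$ and $\sup\lambda_M$ be bounded by a power of $n$. If $M$ is carried by $\{\mu\le z-\frac12L\max(\sigma,s)\}$, then $\Phi((\cdot-z)/s)\lambda_M$ is negligible. Indeed, to the left of $\mu+\frac14L\max(\sigma,s)$ the first factor is at most $\Phi(-L/4)$, and to the right $k_\theta$ is negligible. In particular, $\lambda_M$ is negligible on $[z,\infty)$. The mirror statement also holds.

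**Proof of Lemma 1.** For $M=\sum_{j\le N}w_j\delta_{\theta_j}$, write $dM=\prod_jdw_j\,\nu G_0(d\theta_j)$. The multivariate Mecke formula (Last and Penrose 2018, Theorem 4.4) gives
$$E\int\mathcal L(\Gamma+M)e^{-|M|}dM=E\Big[\mathcal L(\Gamma)\sum w_{i_1}\cdots w_{i_N}\Big],$$
where the sum runs over ordered $N$-tuples of distinct atoms of $\Gamma$. The sum is at most $T^N$, so the right side is at most $Z(\nu+n+N)^N$. Define
$$X_N=\int\exp\{\ell(\lambda_{A^c}+\lambda_M)-\ell(\lambda)+W-\Gamma(A)/n\}\,dM.$$
Since $\Gamma_A$ and $\Gamma_{A^c}$ are independent under the prior,
$$E(X_N\mid D)=Z^{-1}E\left[e^{W+(1-1/n)\Gamma(A)}\right]E\int\mathcal L(\Gamma_{A^c}+M)e^{-|M|}dM.$$
By (A.1) with $a=1/n$ and the monotonicity of $\mathcal L$, this is at most $n^\nu e^{b_W}(\nu+n+N)^N$. Hence, with posterior probability $1-O(n^{-5})$, we have $T\le2n$ and, by Markov's inequality,
$$X_N\le n^{\nu+5}e^{b_W}\{2(\nu+n+N)\}^N\quad\text{for all }N\ge0.\tag{A.4}$$

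Given $q$, choose an admissible $M$ within 1 of the infimum defining $\pi(q)$. It has $N\le3n^{3\kappa}$ atoms. Restrict the integral $X_N$ to measures $M'$ with $\theta_j'\in V_{n^{-2}}(\theta_j)$ and $w_j'\in[w_j+3,w_j+4]$. By (A.2), these satisfy $\lambda_{M'}\ge\lambda_M$ and $|M'|\le|M|+4N$. Therefore
$$\log X_N\ge\ell(\lambda_{A^c}+q)-\ell(\lambda)+W+\int q-|M|-4N-2+\sum_j\log\{\nu G_0(V_{n^{-2}}(\theta_j))\}.$$
By (2.2), a sufficiently large $C_1$ ensures that
$$4+\log\{2(\nu+n+N)\}-\log\{\nu G_0(V_{n^{-2}}(\theta_j))\}\le c(\theta_j).$$
Comparison with (A.4) proves the lemma. □

**Lemma 2.** *With high probability,*
$$|T-n|\le L\sqrt n,\qquad\int_{\sigma<n^{-2}}\sigma^{-1}d\Gamma\le e^{-L^2},\qquad\sup\lambda\le3n^3,\qquad\min_i\lambda(y_i)\ge n^{-C}.$$

**Proof.** The first statement is a gamma tail bound.

By Markov's inequality and (2.3), the second fails with prior probability at most $e^{-n^2/C}$. Jensen's inequality and (2.3) give
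$$E\mathcal L(\Gamma)^2\le ET^{2n}\int\sigma^{-2n}dG_0\le e^{CnL}.$$
Assigning all observations to one atom gives $Z\ge\nu(n-1)!\int\prod_ik_\theta(y_i)\,dG_0$. This is at least $e^{-CnL}$, by (2.2) on $\{|\mu|\le1,\ R\le\sigma\le2R\}$. The Cauchy–Schwarz inequality now makes the posterior probability of failure negligible.

The third statement follows from the first two. For the fourth, apply Lemma 1 with $A=\emptyset$, $W=0$, and $q=k_{(0,R)}$. This gives $\sum_i\log\{1+q(y_i)/\lambda(y_i)\}\le CL$. □

In the remaining upper bound arguments we work on the event of Lemma 2. Define the cone
$$\mathcal C(x,s)=\{\theta:\sigma\ge s,\ |\mu-x|\le L\sigma\}.$$

**Lemma 3.** *Let $|M|\le n^2$.*

*(a) Let $n^{-3}\le t\le R$, and let $J\subset[-K-20Lt,K+20Lt]$ be a closed interval. If $M$ is carried by $J\times[t,5t]$, then $\pi(\lambda_M)\le\Lambda(1+|J|/t)(1+t^{-\kappa})$.*

*(b) Let $|x|\le K$, $n^{-2}/2\le s\le2$, and $|a|\le L$. If $M$ is carried by $\mathcal C(x,s)$, then $\lambda_M$ and $\Phi(\pm(\cdot-x)/s-a)\lambda_M$ have price at most $\Lambda s^{-\kappa}$.*

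**Proof.** (a) We use moment matching, as in Ghosal and van der Vaart (2001). We have $\|\varphi_1^{(j)}\|_\infty\le\sqrt{j!}$. Thus, for $\sigma\ge t$, the Taylor polynomial of $k_\theta$ of degree $\lceil L\rceil$ has error at most
$$t^{-1}(\lceil L\rceil!)^{-1/2}\tag{A.5}$$
on an interval of length $t$. This error is negligible.

Enlarge $J$ by $5Lt$ on each side and cover it by $O(L+|J|/t)$ such intervals. By Carathéodory's theorem, some $M'$ on $J\times[t,5t]$ with $O(L^2+L|J|/t)$ atoms has the same mass as $M$ and the same integrated Taylor coefficients. Outside the enlarged interval both mixtures are negligible. Hence $\sup|\lambda_M-\lambda_{M'}|$ is negligible. Each atom costs at most $C(L^2+t^{-\kappa})$, and (A.3) finishes the proof.

(b) It suffices to treat the plus sign. The minus sign is symmetric, and adding the two with $a=0$ gives $\lambda_M$. Put
$$s_j=2^js,\qquad z_0=x+as,\qquad z_j=x+Ls_j\ \ (j\ge1),\qquad\Psi_j=\Phi((\cdot-z_j)/s_j).$$
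Then $\Psi_j-\Psi_{j+1}=\varphi_{s_j}*v_j$, where
$$v_j=1_{(z_j,\infty)}-\Phi\big((\cdot-z_{j+1})/(\sqrt3s_j)\big).$$
On $J_j=(z_j,x+3Ls_j]$ we have $0\le v_j\le1$. Elsewhere $|v_j|\le\Phi(-L/\sqrt3)$. Thus $\psi_j=\varphi_{s_j}*(v_j1_{J_j})$ satisfies
$$0\le\psi_j\le\Psi_j,\qquad|\Psi_j-\Psi_{j+1}-\psi_j|\le\Phi(-L/\sqrt3).\tag{A.6}$$

Let $j^*=O(L)$ be the first index with $s_j\ge R$. Then $\Psi_{j^*}$ is negligible on $[-R,R]$. Let $M_j$ be the restriction of $M$ to $\{\sigma\ge s_j/4\}$. The other atoms of $M$ have $\mu\le z_j-3Ls_j/4$, so $\psi_j\lambda_{M-M_j}$ is negligible by separation. By (A.3) and (A.6),
$$\pi(\Psi_0\lambda_M)\le CL+\sum_{j<j^*}\pi(\psi_j\lambda_{M_j}).$$

A product of normal densities with scales $s_j$ and $\sigma$ is a positive multiple of a normal density with scale $(s_j^{-2}+\sigma^{-2})^{-1/2}$. So $\psi_j\lambda_{M_j}$ is a normal mixture of mass at most $n^2$, with scales in $[s_j/5,s_j]$.

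Its integral outside $I_j=[x-2Ls_j,x+4Ls_j]$ is negligible. A component with mean outside $I_j$ has at least half its mass outside $I_j$, so all such components together are negligible. Discard them and apply (a) with $t=s_j/5$. Summing over $j$ gives (b). □

The derivative of $\ell$ at $\lambda$ in the direction $q$ is the linear functional
$$S(q)=\sum_i\frac{q(y_i)}{\lambda(y_i)}-\int q.$$
By Lemma 2, $S(q)$ is negligible whenever $q$ is.

**Lemma 4.** *Fix $|x|\le K$ and $n^{-2}/2\le s\le1$. Write $\mathcal C=\mathcal C(x,s)$ and $\Psi=\Phi((\cdot-x)/s)$, and put*
$$q_{x,s}=\Psi\lambda_{\mathcal C}+\lambda_{\{\mu>x\}\setminus\mathcal C},\qquad m=\int_{x-Ls}^{x+Ls}\lambda.$$
*With high probability, $|S(q_{x,s})|\le\Lambda(\sqrt n+s^{-\kappa}+\sqrt{ms^{-\kappa}})$.*

**Proof.** Decompose
$$q_{x,s}=\lambda_{\{\mu>x\}}+\Psi\lambda_{\mathcal C\cap\{\mu\le x\}}-(1-\Psi)\lambda_{\mathcal C\cap\{\mu>x\}}.$$
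Take $A=\{\mu>x\}$ and $\epsilon=\pm n^{-1/2}$. By (A.1), the posterior mean of $\exp\{\ell(\lambda+\epsilon\lambda_A)-\ell(\lambda)\}$ is at most $2^\nu$. Markov's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $|S(\lambda_A)|\le CL\sqrt n$ with high probability.

The other two terms are symmetric, so consider the second. Use $s_j$ and $\Psi_j$ from Lemma 3(b), with $a=0$. Let $j_0$ be the first index with $s_j\ge1$. Put $A_j=\mathcal C(x,s_j)\cap\{\mu\le x\}$ for $j\le j_0$, and $A_{j_0+1}=\emptyset$. The term equals $\sum_{j\le j_0}\Delta_j$, where
$$\Delta_j=\Psi_j\lambda_{A_j}-\Psi_{j+1}\lambda_{A_{j+1}}.$$
For $0<\epsilon\le1/4$,
$$\begin{aligned}\lambda_{A_j}+\epsilon\Delta_j&=(1-\epsilon)\lambda_{A_j}+\epsilon\{\Psi_j\lambda_{A_j}+\lambda_{A_j\setminus A_{j+1}}+(1-\Psi_{j+1})\lambda_{A_{j+1}}\},\\ \lambda_{A_j}-\epsilon\Delta_j&=(1-\epsilon)\lambda_{A_j}+\epsilon\{(1-\Psi_j)\lambda_{A_j}+\Psi_{j+1}\lambda_{A_{j+1}}\}.\end{aligned}$$
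Lemma 3(b) bounds the price of every summand. Apply Lemma 1 to each $A_j$, with $W=0$. With high probability, for all these $j$ and $\epsilon$,
$$\ell(\lambda\pm\epsilon\Delta_j)-\ell(\lambda)\le P_j:=\Lambda s_j^{-\kappa}.$$

By (A.6), the ratios $u_i=\Delta_j(y_i)/\lambda(y_i)$ lie in $[-1/n,1]$, so $u_i^2\le u_i+2/n$. With $m_j=2+\int|\Delta_j|$, it follows that
$$\epsilon|S(\Delta_j)|\le P_j+\epsilon^2\{|S(\Delta_j)|+m_j\}.$$
Optimizing over $\epsilon$ gives $|S(\Delta_j)|\le C(P_j+\sqrt{P_jm_j})$.

For $j=j_0$ we have $P_j\le\Lambda$ and $m_j\le2n+2$. For $j<j_0$, the function $\Delta_j$ is negligible outside $[x-Ls,x+4Ls_j]$. On the left this holds because $\Psi_j,\Psi_{j+1}\le\Phi(-L)$. On the right both are at least $\Phi(L)$, and separation applies to $A_j\setminus A_{j+1}$.

Also $|\Delta_j|\le\lambda_{A_0}$, which decreases on $[x,\infty)$. Hence $m_j\le5\cdot2^jm+3$. Since $\kappa\ge1$, this gives $P_jm_j\le\Lambda s^{-\kappa}(m+1)$. Summing the $O(L)$ terms proves the lemma. □

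**Proof of Theorem 1.** Put $s=h/L^3$ and $x_k=2kLs$. Apply Lemma 4, with $K+1$ in place of $K$, at the $O(n)$ points with $|x_k|\le K+1$. Write
$$m_k=\int_{x_k-Ls}^{x_k+Ls}\lambda,\qquad\bar N(y)=\#\{i:y_i>y\},\qquad\bar\lambda(y)=\int_y^\infty\lambda.$$
We have $0\le q_{x_k,s}\le\lambda$. By separation and the tails of $\Psi$, $q_{x_k,s}$ is negligible to the left of $x_k-Ls$, and $\lambda-q_{x_k,s}$ is negligible to the right of $x_k+Ls$. Since $\Lambda\sqrt{ms^{-\kappa}}\le m+\Lambda^2s^{-\kappa}$, Lemma 4 gives
$$\bar N(x_k+Ls)\le\bar\lambda(x_k-Ls)+m_k+e_n,\qquad\bar N(x_k-Ls)\ge\bar\lambda(x_k+Ls)-m_k-e_n,$$
where $e_n=\Lambda(\sqrt n+h^{-\kappa})$.

The interval $[x,x+h]$ contains at least $2L$ consecutive windows $[x_k-Ls,x_k+Ls]$. Read them from left to right. One of them has mass at most 1 plus the total mass of its predecessors. Otherwise the partial sums would at least double at each step and exceed $2n\ge T$.

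For that window, $\bar\lambda(x_k-Ls)+m_k\le\bar\lambda(x)+1$. Thus $\bar N(x+h)\le\bar\lambda(x)+e_n+1$. Reading the windows of $[x-h,x]$ from right to left similarly gives $\bar N(x-h)\ge\bar\lambda(x)-e_n-1$.

Finally, $\bar\lambda(x)=T\{1-F(x;G)\}$ and $|T-n|\le L\sqrt n$. Division by $n$ proves the theorem. □

**Proof of Theorem 2.** Take $K=|\xi|+1$. For $d$ large enough, with probability tending to one, the data lie in $[-R,R]$ and $\|\hat F_n-F_0\|_\infty\le L/\sqrt n$. It suffices to show that, for every nonrandom sequence $x=x_n\to\xi$,
$$|F(x;G)-F_0(x)|\le\Lambda\rho_n\tag{A.7}$$
with posterior probability tending to one in probability, where $\Lambda$ does not depend on the sequence. Taking $x=\xi\pm L\Lambda\rho_n$ then brackets $\eta_p$.

If $\beta=0$ or $\kappa=1$, then $\rho_n=n^{-1/(1+\kappa)}$, and (A.7) follows from Theorem 1 with $h=\rho_n$. So assume $\beta>0$ and $\kappa>1$, and put $h=n^{-1/(2\beta+1+\kappa)}$. Then
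$$nh^{2\beta+1}=h^{-\kappa},\qquad n\rho_n=\sqrt{nh^{1-\kappa}}\ge\max(\sqrt n,h^{-\kappa}).$$
The main task is to exclude components near $x$ that are much narrower than $h$.

*Step 1: a smooth replacement.* Let $f_0$ be the density of $F_0$ near $\xi$. Choose $0<\delta_0\le1/4$ and $\tilde f\in C^\beta(\mathbb R)$, bounded away from zero, with $\tilde f=f_0$ on $I=[\xi-2\delta_0,\xi+2\delta_0]$. We use the correction device of Kruijer, Rousseau, and van der Vaart (2010).

Let $\mathsf P$ denote convolution with $\varphi_h$. Fix an integer $k>\beta/2$ and set $v=\sum_{j=0}^{k-1}(1-\mathsf P)^j\tilde f$. Then $v\to\tilde f$ uniformly, so $v>0$. The operator $(1-\mathsf P)^k$ annihilates polynomials of degree below $2k$, so Taylor's theorem gives
$$\|\mathsf Pv-\tilde f\|_\infty=\|(1-\mathsf P)^k\tilde f\|_\infty=O(h^\beta).$$
Thus $\lambda^*=n\mathsf P(v1_I)$ is a normal mixture of scale $h$ and mass $O(n)$. On $[\xi-\delta_0,\xi+\delta_0]$ it satisfies $nf_0=\lambda^*(1+\zeta)$, with $|\zeta|\le Ch^\beta$.

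*Step 2: local scales.* Put $H=4Lh$. For integers $1\le r\le\delta_0/(2H)$, define
$$B_r=\{\sigma<h,\ (r-1)H\le|\mu-x|<rH\}.$$
Let $t_r$ be the largest of $h,h/2,h/4,\dots$ for which
$$\int_{B_r\cap\{\sigma<t_r\}}\sigma^{-1}d\Gamma\le e^{-L^2}.$$
By Lemma 2, $t_r\ge n^{-2}/2$. Put $u_r=t_r^{-\kappa}$ and $U_r=u_1+\dots+u_r$, with $U_0=0$.

Suppose these variables are computed from $n\Gamma$ under the prior. They are independent over $r$. By Markov's inequality and (2.3), there is a $c_1>0$ such that
$$P(t_r=t)\le Cne^{L^2}\exp(-2c_1t^{-\kappa})\qquad(t\le h/2).$$
Hence $Ee^{c_1u_r}\le\exp(Ch^{-\kappa})$. So the choice $W=c_1U_{r-1}$ has $b_W\le Crh^{-\kappa}$.

*Step 3: the exchange.* Fix $r$. Put $x^\pm=x\pm(r-\frac12)H$ and $s=t_r$, and define
$$A=\{|\mu-x|\le(r-\tfrac12)H+L\sigma\},\qquad\chi=\Phi\Big(\frac{\cdot-x^-}s\Big)-\Phi\Big(\frac{\cdot-x^+}s\Big).$$
The set $A$ is nonrandom. It contains $B_1,\dots,B_{r-1}$ and both cones $\mathcal C(x^\pm,s)$. We replace $\lambda_A$ by
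$$q=(1-\chi)\lambda_A+\chi\lambda^*.$$

The atoms of $B_r$ with $\sigma<s$ contribute negligibly, and we set them aside. Every other atom outside $\mathcal C(x^+,s)$ has $|\mu-x^+|\ge L\max(\sigma,s)$. If it belongs to $A$, its mean lies to the left of $x^+$. The mirror statement holds at $x^-$. Atoms of $A^c$ have means outside $[x^-,x^+]$. By separation, $\chi\lambda_{A^c}$ is negligible, and $(1-\chi)\lambda_A$ differs negligibly from
$$\sum_\pm\Phi\big(\pm(\cdot-x^\pm)/s\big)\lambda_{\mathcal C(x^\pm,s)}.$$
By Lemma 3(b), its price is at most $\Lambda u_r$.

To price $\chi\lambda^*$, split the components of $\lambda^*$ by their means and use separation again.

- Within $Lh$ of $x^\pm$, replace $\chi$ by $\Phi(\mp(\cdot-x^\pm)/s)$ and use Lemma 3(b).
- Between these two zones, replace $\chi$ by 1 and use Lemma 3(a) with $t=h$.
- The remaining components contribute negligibly.

Altogether $\pi(q)\le\Lambda(u_r+rh^{-\kappa})$. Lemma 1 and a union bound give, with high probability and for all $r$,
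$$c_1U_{r-1}\le\ell(\lambda)-\ell(\lambda_{A^c}+q)+\Lambda(u_r+rh^{-\kappa}).\tag{A.8}$$

*Step 4: the loss in likelihood.* Put $J=[x^--Lh,x^++Lh]$, which lies in $[\xi-\delta_0,\xi+\delta_0]$, and let $\tilde\chi=\chi1_J$. Define
$$Q(g)=\sum_i\tilde\chi(y_i)\log\frac{g(y_i)}{\lambda^*(y_i)}-\int\tilde\chi(g-\lambda^*),\qquad\mathcal H_r(g)=\int\tilde\chi\big(\sqrt g-\sqrt{\lambda^*}\big)^2.$$
The function $\lambda_{A^c}+q$ differs negligibly from $(1-\tilde\chi)\lambda+\tilde\chi\lambda^*$, which is at least $n^{-C}$ at the observations. Concavity of the logarithm gives
$$\ell(\lambda)-\ell(\lambda_{A^c}+q)\le Q(\lambda)+1.\tag{A.9}$$

For the moment, fix $r$, $s$, and a bounded $g\ge0$. Put $w=\sqrt{g/\lambda^*}-1$, and write $E_0$ for expectation over the sample. Since $(1+w)^{\tilde\chi}\le1+\tilde\chi w$,
$$\log E_0e^{Q(g)/2}\le\int\tilde\chi\lambda^*(w\zeta-w^2/2)\le CLrh^{-\kappa}-\mathcal H_r(g)/4.\tag{A.10}$$

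Next fix $t\in\{h,h/2,\dots\}$ with $t\ge n^{-2}/2$. Cover $I$ by intervals of length $t$ and round the Taylor coefficients in (A.5). This gives a nonrandom family of at most $\exp(\Lambda/t)$ functions that approximates, within $1/4$ on $I$, every mixture with mass at most $2n$ and scales at least $t$. Add $1/2$ to each function and take positive parts.

By (A.10), Markov's inequality, and a union bound, with sampling probability tending to one,
$$Q(g)+\mathcal H_r(g)/2\le\Lambda(rh^{-\kappa}+1/t)$$
for all possible $r,s,t$ and every member $g$ of the corresponding family.

Now take $t=\min_{j\le r}t_j$. On $J$, the atoms with $\sigma<t$ contribute negligibly. Those in $B_1,\dots,B_r$ do so by definition, and the others lie at least $Lh$ from $J$. So some member $g$ satisfies $\lambda\le g\le\lambda+1$ on $J$. Then $Q(\lambda)\le Q(g)+1$ and $\mathcal H_r(\lambda)\le2\mathcal H_r(g)+2$.

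Combine these bounds with (A.8) and (A.9). Since $1/t\le h^{\kappa-1}U_r$ and $\Lambda h^{\kappa-1}\to0$, the term $\Lambda/t$ can be absorbed. For a fixed power $\Lambda_0$ of $L$, we obtain
$$U_r+\mathcal H_r(\lambda)\le\Lambda_0(u_r+rh^{-\kappa})\quad\text{for all }r\le\delta_0/(2H).\tag{A.11}$$

*Step 5: iteration.* We use the hole-filling argument of Widman (1971). Let $r_0=\lceil\Lambda_0L^2\rceil$, which is less than $\delta_0/(2H)$. Suppose that $u_r>rh^{-\kappa}$ for every $r\le r_0$. Then (A.11) gives
$$U_r\ge\{1+1/(2\Lambda_0)\}U_{r-1},$$
so $U_{r_0}\ge e^{L^2/4}$. This contradicts $U_{r_0}\le r_0(2n^2)^\kappa$.

Thus some $r\le r_0$ has $U_r+\mathcal H_r(\lambda)\le\Lambda h^{-\kappa}$. Since $\tilde\chi\ge1/3$ on $J_0=[x-Lh,x+Lh]$, Step 1 gives
$$t_1^{-\kappa}\le\Lambda h^{-\kappa},\qquad\int_{J_0}\big(\sqrt\lambda-\sqrt{nf_0}\big)^2\le\Lambda h^{-\kappa}.$$
Using $h^{-\kappa}\le nh$ and the Cauchy–Schwarz inequality, we conclude that
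$$\int_{J_0}\lambda\le\Lambda nh,\qquad\int_{J_0}|\lambda-nf_0|\le\Lambda n\rho_n.\tag{A.12}$$

*Step 6: conclusion.* Apply Lemma 4 with $s=t_1$, using a union bound over its $O(L)$ possible values. An atom outside $\mathcal C(x,s)$ either has $|\mu-x|\ge L\max(\sigma,s)$ or belongs to $B_1\cap\{\sigma<t_1\}$. So $q_{x,s}-\Psi\lambda$ is negligible, and
$$\Big|\sum_i\Psi(y_i)-\int\Psi\lambda\Big|\le\Lambda n\rho_n.$$
Since $\Psi$ is a distribution function, $|\sum_i\Psi(y_i)-n\int\Psi\,dF_0|\le L\sqrt n$. Outside $J_0$, $|\Psi-1_{(x,\infty)}|\le\Phi(-L)$. Together with (A.12), these facts give
$$\Big|\int_x^\infty\lambda-n\{1-F_0(x)\}\Big|\le\Lambda n\rho_n.$$
Because $|T-n|\le L\sqrt n$, this proves (A.7). □

**Proof of Theorem 3.** (a) Let $f_1$ have distribution function $F_1$ and $p$th quantile $\xi_1$. Fix a real Schwartz function $\omega$ with $\omega(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Put
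$$h=n^{-1/(2\beta+1+\kappa)},\qquad a=h/L,\qquad\delta=a^\beta/L,\qquad g(y)=\delta\,\omega'\big((y-\xi_1)/a\big).$$
Parseval's identity gives
$$\sup_{\mu,\ \sigma\ge h}\Big|\int gk_\theta\Big|\le Ce^{-L^2/2}.\tag{A.13}$$
Define $f^{(n)}=f_1(1+g)/Z_1$, where the normalizing constant $Z_1$ differs negligibly from 1. This is a positive Schwartz density. It converges to $f_1$ in $\mathcal F_\beta$ because $\delta a^{-\beta}\to0$. Its distribution function satisfies
$$F^{(n)}(\xi_1)-p=\delta a\{f_1(\xi_1)+o(1)\},\qquad\delta a=L^{-\beta-2}\rho_n.\tag{A.14}$$
We show that the posterior nevertheless stays near $F_1$.

Write $f_G=f(\cdot;G)$. For any set $\mathcal A$,
$$\Pi(\mathcal A\mid D)\le n^C\int_{\mathcal A}\prod_i\frac{f_G(y_i)}{f_1(y_i)}\,d\Pi(G).\tag{A.15}$$
To verify this, write $f_1=\sum_jp_jk_{\theta_j}$ with distinct $\theta_j$ and $p_j>0$. Require that $\Gamma(V_{1/n}(\theta_j))\in[p_j,p_j(1+1/(2n))]$ for each $j$, and that the remaining mass is at most $1/(2n)$. These masses are independent gamma variables with shapes in $[n^{-C},\nu]$, so the event has prior probability at least $n^{-C}$. On it, (A.2) gives $\prod_i(f_G/f_1)(y_i)\ge e^{-4}$. This bounds the denominator in Bayes' formula and proves (A.15).

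Let $\mathcal N=\{G:G(\sigma<h)>1/n\}$. By (2.3), $\Pi(\mathcal N)\le Cn\exp(-c_0h^{-\kappa})$. Under $f^{(n)}$, the product $\prod_i(f^{(n)}/f_1)(y_i)$ has expectation at most $\exp(Cn\delta^2a)=\exp\{o(h^{-\kappa})\}$. It is therefore at most $\exp(c_0h^{-\kappa}/2)$ with probability tending to one. By (A.15), the expectation of $\Pi(\mathcal N\mid D)$ on that event is at most
$$n^C\exp(c_0h^{-\kappa}/2)\,\Pi(\mathcal N)\to0.$$

For $G\notin\mathcal N$ we reweight, as in the misspecification theory of Kleijn and van der Vaart (2006). By (A.13), $Z_G=\int(1+g)f_G$ satisfies $|Z_G-1|\le1/n$. Let $\tilde F_G$ have density $\tilde f_G=(1+g)f_G/Z_G$. Then
$$f^{(n)}f_G/f_1=(Z_G/Z_1)\tilde f_G.$$
Put $\tau_n=L/\sqrt n$, and define
$$\mathcal E=\{\|\hat F_n-F^{(n)}\|_\infty\le\tau_n\},\qquad\mathcal A=\{G\notin\mathcal N:\|\tilde F_G-F^{(n)}\|_\infty>2\tau_n\}.$$
By the DKW inequality, $\mathcal E$ has probability tending to one under $f^{(n)}$. It has probability at most $2e^{-2L^2}$ under $\tilde f_G$ for each $G\in\mathcal A$. Since $(Z_G/Z_1)^n$ is bounded, (A.15) gives
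$$E_{f^{(n)}}\{1_{\mathcal E}\,\Pi(\mathcal A\mid D)\}\le n^Ce^{-2L^2}\to0.$$

Now let $G\notin\mathcal N\cup\mathcal A$. We have
$$F(y;G)-F_1(y)=\int_{-\infty}^y(1+g)^{-1}\,(Z_G\,d\tilde F_G-Z_1\,dF^{(n)}).$$
The function $(1+g)^{-1}$ is bounded and has bounded total variation, uniformly in $n$. Integration by parts gives $\|F(\cdot;G)-F_1\|_\infty\le C\tau_n$, so $|\eta_p-\xi_1|\le C\tau_n$. Since $\kappa>1$, we have $\tau_n=o(\delta a)$. The densities $f^{(n)}$ are uniformly bounded, so (A.14) yields
$$E_{f^{(n)}}\Pi\big(F^{(n)}(\eta_p)>p+L\varepsilon_n\mid D\big)\to1.\tag{A.16}$$
The same uniform bound turns (A.16) into (a).

(b) We use a category argument in the manner of Freedman (1965). Let $O_N$ consist of those $f\in\mathcal F_\beta$, with distribution function $F$, for which
$$E_f\Pi\big(F(\eta_p)>p+L\varepsilon_n\mid D\big)>1-1/N\quad\text{for some }n\ge N.$$
Convergence in $L^1$ implies uniform convergence of distribution functions and, for fixed $n$, convergence of the sample laws in total variation. The left side is therefore lower semicontinuous in $f$, and $O_N$ is open.

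For finite $\beta$, (A.16) shows that $O_N$ is dense. For $\beta=\infty$, each neighborhood of a finite mixture contains a ball for the norm of some finite $\beta'$. The construction in (a) for $\beta'$ eventually lies in that ball, and its threshold in (A.16) exceeds $L^2n^{-1/2}$. So $O_N$ is dense in this case too.

The densities positive on $[-N,N]$ also form an open dense set. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For $f_0$ in it, there are $n_N\to\infty$ along which $F_0(\eta_p)>p+L\varepsilon_n$ with expected posterior probability tending to one. Once $L>\|f_0\|_\infty$, this inequality implies $\eta_p>\xi+\varepsilon_n$. □
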